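# Sharp Limits on the Exact Penalty Parameter in Extreme Point Pursuit and Its Lifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extreme point pursuit (EXPP) replaces a constant modulus (CM) constraint by its convex hull and a negative square penalty. For the $m$-ary phase shift keying (MPSK) set, exactness for all 1-Lipschitz objectives requires a penalty parameter of order $m$. We determine how far this can be reduced when the convex set and the penalty are both redesigned and $k$ auxiliary variables, confined to the unit ball, are added. Among exact penalties that are the sum of a differentiable function and a concave function, the smallest Lipschitz constant has order $m$, $m^{1/3}$, $\log m$ and $1$ for $k=0$, $k=2$, $k=3$ and $k\ge4$, respectively. Each order is attained by EXPP on a lifted CM set. We obtain the sharp order for every $k\neq1$ and every sufficiently fine quasi-uniform grid on a fixed compact CM manifold without boundary. For $k=1$ our bounds differ by a logarithmic factor. We also treat $n\times r$ non-negative semi-orthogonal matrices with $n\ge2r\ge4$. There, $\Theta(n\log r)$ auxiliary variables are necessary and sufficient for an exact penalty whose gradient has a bounded Lipschitz constant.

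**Keywords:** constant modulus optimization, exact penalization, error bound, lifting, lower bound

## 1 Introduction

Discrete phase constraints and orthogonality constraints are common in signal processing and data science. Liu, Liu, Ma, Shao and So [1] handle many such problems with one formulation, called extreme point pursuit (EXPP). To minimize $f$ over a constant modulus (CM) set $\mathcal V$, one minimizes $f(x)-\lambda\|x\|^2$ over $\operatorname{conv}(\mathcal V)$. For $K$-Lipschitz $f$ this is exact when $\lambda>K\nu$, where $\nu$ is an error bound constant of $\mathcal V$. The size of $\lambda$ matters because it sets both the steepness and the non-convexity added to the objective.

The constant $\nu$ behaves badly under discretization. It is $1$ for the unit circle, but $1/\sin(\pi/m)$ for the $m$-ary phase shift keying (MPSK) set with $m\ge4$. This discrepancy was noted in [3, Remark 2], and [1, Theorem 2(a)] shows that no constant serves all CM sets. Neither observation says whether the cause is the penalty, the choice of convex set, or the approach as a whole.

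This paper answers that question. We allow any convex set, any penalty that is differentiable plus concave, and $k$ auxiliary variables in the unit ball. For MPSK the outcome is as follows.

| Auxiliary variables $k$ | $0$ | $2$ | $3$ | $\ge4$ |
|---|---|---|---|---|
| Least Lipschitz constant of such a penalty, exact for all 1-Lipschitz $f$ | $\Theta(m)$ | $\Theta(m^{1/3})$ | $\Theta(\log m)$ | $\Theta(1)$ |

Every entry is attained by the negative square penalty. Thus lifting gives large gains, while changing the penalty gains at most a constant factor. We prove the corresponding statement for grids on CM manifolds of any dimension. We also prove an exponential trade-off for smooth penalties on non-negative semi-orthogonal matrices, for which [1] obtains only an inexact EXPP formulation.

The closest prior results are the sufficient penalty parameters in [1]–[4], which use no auxiliary variables. The penalty of Huyer and Neumaier [5] has one extra variable but is singular at feasible points; see also [6]. Smooth lifts are studied in [7] for their effect on landscapes. We are not aware of earlier matching bounds on the penalty parameter that range over all convex sets and a general class of penalties.

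Several of our tools have earlier sources. The digit construction in Lemma 3 is a classical device from counterexamples to Sard's theorem, a subject that began with Whitney [8]. Lemma 5 is related to the borderline Sard theorem of Bates [9], and more closely to the work of Altaf and Csörnyei [10] on embeddings that do not shrink distances. Their integral criterion diverges logarithmically at the critical exponent, so we do not claim that phenomenon as new. We need a version for the volume of a neighborhood, which we prove directly. Lemma 4 adapts Minty's parametrization [11], in the spirit of [12]. Section 5 uses a quantitative form of the midpoint argument of [13] and the logarithmic encoding of [14].

Section 2 states the problem and the main result. Section 3 constructs the lifts, and Section 4 proves the lower bounds. Section 5 treats non-negative semi-orthogonal matrices, and Section 6 concludes.

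### 1.1 Notation

The Euclidean norm, and the Frobenius norm for matrices, is $\|\cdot\|$. The unit sphere and unit ball of $\mathbb R^n$ are $\mathcal S^n$ and $\mathcal B^n$. Lebesgue measure is $\operatorname{vol}$. A CM set is a non-empty closed set on which $\|x\|^2$ equals a constant. The MPSK set is $\Theta_m=\{e^{\mathfrak j(2l+1)\pi/m}: l=0,\dots,m-1\}$.

We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ depending only on the objects $\mathcal M,\beta,k$ introduced below. We write $a\asymp b$ if $a\lesssim b\lesssim a$.

## 2 Problem Statement

### 2.1 The Problem

Let $\mathcal V\subset\mathbb R^n$ be a CM set. We want to replace $\min_{x\in\mathcal V}f(x)$ by
$$\min_{(x,y)\in\mathcal X} f(x)+\lambda h(x,y),\tag{1}$$
where $\mathcal X\subseteq\mathbb R^n\times\mathcal B^k$ is convex, and $\mathcal X$ and $h$ do not depend on $f$.

**Definition 1.** The pair $(\mathcal X,h)$ is a *$k$-formulation* of $\mathcal V$ if

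(a) $\operatorname{dist}(x,\mathcal V)\le h(x,y)$ for all $(x,y)\in\mathcal X$, and

(b) for each $v\in\mathcal V$ there is $w_v=(v,y_v)\in\mathcal X$ with $h(w_v)=0$.

It has *slope at most $\sigma$* if the $w_v$ can be chosen together with vectors $(p_v,b_v)\in\mathbb R^n\times\mathbb R^k$ of norm at most $\sigma$ such that
$$h(x,y)\le p_v^\top(x-v)+b_v^\top(y-y_v)+o(\|(x,y)-w_v\|)\tag{2}$$
as $(x,y)\to w_v$ in $\mathcal X$. The infimum of such $\sigma$ over all $k$-formulations is $\sigma_k(\mathcal V)$.

Conditions (a) and (b) are the usual error bound conditions. They are also necessary for exactness.

**Lemma 1.** *The pair $(\mathcal X,h)$ is a $k$-formulation if and only if, for $\lambda=1$ and every convex 1-Lipschitz $f$, the minimum in (1) is attained and equals $\min_{\mathcal V}f$. In that case, for every $K$-Lipschitz $f$ and $\lambda>K$, the $x$-parts of the minimizers of (1) are exactly the minimizers of $f$ on $\mathcal V$.*

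*Proof of Lemma 1:* Under (a) and (b), for $\lambda\ge K$,
$$f(x)+\lambda h(x,y)\ge\min_{\mathcal V}f+(\lambda-K)\operatorname{dist}(x,\mathcal V),$$
with equality at $w_v$ for every minimizer $v$. Together with $h\ge0$, this proves both exactness assertions. Conversely, the objective $\|\cdot-x\|$ gives (a), and then the objective $\|\cdot-v\|$ gives (b). ∎

We compare general formulations with EXPP on a lifted set.

**Definition 2.** For $k\ge1$, a *$k$-lift* of $\mathcal V$ is a closed set $\mathcal W\subseteq\mathcal V\times\mathcal S^k$ that projects onto $\mathcal V$. The $0$-lift is $\mathcal V$ itself. A lift is a CM set; let $C_{\mathcal W}$ be its squared modulus. It has *constant $\nu$* if
$$\operatorname{dist}(x,\mathcal V)\le\nu\,(C_{\mathcal W}-\|x\|^2-\|y\|^2),\qquad\forall(x,y)\in\operatorname{conv}(\mathcal W).\tag{3}$$
The infimum of such $\nu$ over all $k$-lifts is $\nu_k(\mathcal V)$.

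By Lemma 1, EXPP on $\mathcal W$ is exact for $\lambda>K\nu$. If $\mathcal V\subseteq\mathcal S^n$, the right-hand side of (3) has slope at most $2\sqrt2\,\nu$. Hence
$$\sigma_k(\mathcal V)\le2\sqrt2\,\nu_k(\mathcal V).\tag{4}$$

### 2.2 The Main Result

Fix a compact smooth submanifold $\mathcal M\subseteq\mathcal S^n$ without boundary, of dimension $d\ge1$, and fix $\beta\ge1$. A *$\delta$-grid* is a set $\mathcal V\subset\mathcal M$ whose points are at least $\delta$ apart and which comes within $\beta\delta$ of every point of $\mathcal M$.

The set $\Theta_m$ is a grid on the circle with $\delta=2\sin(\pi/m)$ and $\beta=1$. Other examples, after scaling, are MPSK vectors on a torus and maximal packings of spheres and of semi-orthogonal matrix sets.

Define
$$R_k(\delta)=\begin{cases}\delta^{-1},&k=0,\\[2pt] \delta^{-\frac{2d+1-k}{2d-1+k}},&2\le k\le2d,\\[2pt] \log(1/\delta),&k=2d+1,\\[2pt] 1,&k\ge2d+2.\end{cases}$$

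**Theorem 1.** *There is $\delta_0>0$, depending only on $\mathcal M,\beta,k$, such that every $\delta$-grid $\mathcal V$ with $\delta\le\delta_0$ satisfies the following.*

*(a) If $k\ne1$, then $\sigma_k(\mathcal V)\asymp\nu_k(\mathcal V)\asymp R_k(\delta)$.*

*(b) If $k=1$, then $\delta^{-1}(\log(1/\delta))^{-1/d}\lesssim\sigma_1(\mathcal V)\lesssim\nu_1(\mathcal V)\lesssim\delta^{-1}$.*

*Moreover, if $k\ge2d+2$, then $\nu_k(\mathcal V)\lesssim1$ for every non-empty closed $\mathcal V\subseteq\mathcal M$.*

### 2.3 Remarks

Suppose that, on an open convex set containing $\mathcal X$, the penalty $h$ is $\sigma$-Lipschitz and is the sum of a differentiable function and a concave function. Then it has slope at most $\sigma$. Indeed, a gradient plus a supergradient satisfies (2) on that open set, and moving against this vector shows that its norm is at most $\sigma$.

The lower bounds therefore cover the negative square, negative $\ell_1$, negative nuclear norm and negative max-$k$-sum penalties of [1], and the EXPP penalties of [2]. They do not constrain the distance function itself or the square-root penalty of [1, Theorem 3(b)]. Neither of these has a finite slope on a fine grid in general.

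The requirement $y\in\mathcal B^k$ puts $x$ and $y$ on the same scale. Some such normalization is needed, since dilating $y$ shrinks all derivatives in $y$.

We will use three standard facts about $\mathcal M$. They follow from compactness and the local description of $\mathcal M$ as a graph over its tangent space.

- **(M1)** $\mathcal M$ can be partitioned into finitely many pieces, each with a bi-Lipschitz map into $[0,1)^d$.
- **(M2)** For $0<s\le1$, a ball of radius $s$ centered on $\mathcal M$ meets $\mathcal M$ in surface measure $\asymp s^d$. Hence $\mathcal M$ splits into $\lesssim s^{-d}$ cells of diameter at most $s$, and a fine $\delta$-grid has $\gtrsim\delta^{-d}$ points.
- **(M3)** There is $\kappa\ge1$ with two properties. If $\xi$ is normal to $\mathcal M$ at $a$, then $|\xi^\top(a'-a)|\le\kappa\|\xi\|\|a'-a\|^2$ for all $a'\in\mathcal M$. If $\tau$ is tangent at $a$ and $\|\tau\|\le1/\kappa$, then $a+\tau+\xi\in\mathcal M$ for some $\xi$ normal at $a$ with $\|\xi\|\le\|\tau\|$.

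## 3 Smaller Penalties by Lifting

This section proves the upper bounds in Theorem 1. The first subsection reduces the error bound to a condition on pairs of points. The second applies it to MPSK, and the third gives the general construction.

### 3.1 An Elementary Result

**Lemma 2.** *Suppose that a lift $\mathcal W$ satisfies*
$$\|v-v'\|\le\gamma\,(\|v-v'\|^2+\|y-y'\|^2),\qquad\forall(v,y),(v',y')\in\mathcal W.\tag{5}$$
*Then it has constant $2\gamma$.*

*Proof of Lemma 2:* Let $w=(x,y)=\sum_i\theta_iw_i$ be a convex combination of points $w_i=(v_i,y_i)\in\mathcal W$. Then
$$2\gamma(C_{\mathcal W}-\|w\|^2)=\gamma\sum_{i,j}\theta_i\theta_j\|w_i-w_j\|^2\ge\sum_{i,j}\theta_i\theta_j\|v_i-v_j\|\ge\sum_i\theta_i\|v_i-x\|.$$
The last sum is at least $\operatorname{dist}(x,\mathcal V)$. ∎

### 3.2 Example: MPSK

Let $g=\lceil m^{1/3}\rceil$, and append one harmonic to each symbol:
$$\mathcal W=\{(v,v^g):v\in\Theta_m\}\subset\mathbb C^2.$$
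Take two symbols at angular distance $\theta\in[2\pi/m,\pi]$. If $\theta>\pi/g$, then $|v-v'|\ge2/g$, so $|v-v'|\le\frac g2|v-v'|^2$. If $\theta\le\pi/g$, then
$$\frac g2\,|v^g-(v')^g|^2\ge\frac{2g^3\theta^2}{\pi^2}\ge\frac{4\theta}{\pi}\ge|v-v'|.$$
Lemma 2 gives
$$\operatorname{dist}(x,\Theta_m)\le\lceil m^{1/3}\rceil\,(2-|x|^2-|y|^2),\qquad\forall(x,y)\in\operatorname{conv}(\mathcal W).$$

For $m=512$ the constant is $8$, against about $163$ without lifting. Lifting each entry separately gives the same constant for MPSK vectors of any length. Linear optimization over the lifted hull then takes $O(m)$ operations per entry.

### 3.3 Lifts for General Grids

In the example, the original variable handles distant pairs and the auxiliary variable handles nearby pairs. The general construction divides the work in the same way. Nearby pairs are separated by the following map, constructed in Appendix A.

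**Lemma 3.** *Let $q\ge1$ and $J\in\{0,1,\dots,\infty\}$. Put $\epsilon_j=2^{-jq/(2d)}$ and $\epsilon_\infty=0$, and suppose that $S=\sum_{j=0}^J2^j\epsilon_j$ is finite. There is a map $\Phi:[0,1)^d\to[0,1]^q$ such that*
$$\|u-u'\|_\infty\le2S^2\|\Phi(u)-\Phi(u')\|^2\quad\text{whenever}\quad\|u-u'\|_\infty>2\epsilon_{J+1}^2.$$

*Proof of the upper bounds in Theorem 1:* For $k\le1$, use $\mathcal V$ or $\mathcal V\times\{1\}$. These satisfy (5) with $\gamma=1/\delta$.

Let $k\ge2$, $q=k-1$, $R=R_k(\delta)$ and $s=1/R\in[\delta,1]$. Let $\psi_i$ be the maps in (M1). For $v$ in the $i$th piece, write
$$\psi_i(v)=s(a+u),\qquad a\in\mathbb Z^d,\quad u\in[0,1)^d.$$
Call $(i,\,a\bmod2)$ the color of $v$. There are boundedly many colors. Number them, let $\chi(v)$ be the number of the color of $v$, and set
$$\phi(v)=\Phi(u)+(2\chi(v),0,\dots,0)\in\mathbb R^q,$$
with $J$ chosen below. These vectors are bounded. For a small constant $c>0$, the points
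$$y_v=\Big(c\phi(v),\sqrt{1-c^2\|\phi(v)\|^2}\Big)\in\mathcal S^k$$
are well defined and satisfy $\|y_v-y_{v'}\|\ge c\|\phi(v)-\phi(v')\|$.

Two distinct grid points with the same $i$ and $a$ satisfy $\|u-u'\|_\infty\ge c'\delta/s$ for a constant $c'>0$. If $q\le2d$, let $J$ be least with $2\epsilon_{J+1}^2<c'\delta/s$. Then $2^J\lesssim(s/\delta)^{d/q}$, so
$$S\lesssim(s/\delta)^{\frac{2d-q}{2q}}=R\quad(q<2d),\qquad S=J+1\lesssim R\quad(q=2d).$$
If $q>2d$, take $J=\infty$, which gives $S\lesssim1=R$.

We check (5) in three cases.

1. If the colors differ, then $\|\phi(v)-\phi(v')\|\ge1$ and $\|v-v'\|\le2$. A constant $\gamma$ suffices.
2. If the colors agree and $a\ne a'$, then $\|v-v'\|\gtrsim s$. Here $\gamma\lesssim1/s=R$ suffices.
3. If the colors agree and $a=a'$, then Lemma 3 gives $\|v-v'\|\lesssim s\|u-u'\|_\infty\lesssim sS^2\|y_v-y_{v'}\|^2$, and $sS^2\lesssim R$.

Lemma 2 now gives $\nu_k(\mathcal V)\lesssim R$, and (4) bounds $\sigma_k(\mathcal V)$.

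For $q>2d$ the separation of $\mathcal V$ was not used. Since (5) passes to limits, the closure of $\{(v,y_v):v\in\mathcal V\}$ proves the last assertion of the theorem. ∎

## 4 Lower Bounds for General Penalties

This section proves the lower bounds in Theorem 1. The first subsection derives a necessary inequality and illustrates it on MPSK. The second states two geometric lemmas, and the third combines them.

### 4.1 A Necessary Inequality

Consider a $k$-formulation of a finite set $\mathcal V$ with slope at most $\sigma$. For $v,v'\in\mathcal V$ and small $\theta>0$, the point $w_v+\theta(w_{v'}-w_v)$ lies in $\mathcal X$. Its $x$-part is at distance $\theta\|v-v'\|$ from $\mathcal V$. Applying Definition 1(a) and (2), and letting $\theta\to0$, gives
$$\|v-v'\|\le p_v^\top(v'-v)+b_v^\top(y_{v'}-y_v).\tag{6}$$

As an example, take MPSK with $k=0$, and add (6) over the two neighbors $v_\pm$ of $v$. Since $|v_++v_--2v|=\delta^2$, we get $2\delta\le\sigma\delta^2$, that is, $\sigma\ge1/\sin(\pi/m)$.

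With auxiliary variables this local argument fails. The $y_v$ may lie anywhere in a $k$-dimensional ball, and no continuity of $(p_v,b_v)$ is assumed. We will show that (6) nevertheless forces a structure like that of Section 3.3, with only $k-1$ useful dimensions.

### 4.2 Two Geometric Lemmas

The first lemma merges a point and a vector into a single point of the manifold.

**Lemma 4.** *There are $\Lambda\ge1$ and a map $T:\mathcal M\times\mathcal B^n\to\mathcal M$ such that, with $\Delta=\|T(a,p)-T(a',p')\|$,*
$$(p-p')^\top(a'-a)\le\min\{2\Lambda\Delta\|a-a'\|,\ \Lambda\Delta^2\}\tag{7}$$
*for all $(a,p)$ and $(a',p')$. The same holds for $\mathcal S^k\subset\mathbb R^k$, $k\ge1$, with a constant $\Lambda'$ and a map $T'$.*

The second lemma says that separating grid points to the square root of their distance takes a large volume.

**Lemma 5.** *Let $2\le k\le2d+1$ and $q=k-1$, and let $\mathcal V$ be a $\delta$-grid with $\delta$ sufficiently small. Suppose that points $z_v\in\mathbb R^q$ satisfy*
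$$\|v-v'\|\le\|z_v-z_{v'}\|^2,\qquad\forall v,v'\in\mathcal V.\tag{8}$$
*Then $\Omega=\bigcup_v(z_v+\mathcal B^q)$ has $\operatorname{vol}(\Omega)\gtrsim R_k(\delta)^{d+q/2}$.*

The proofs are in Appendices B and C.

### 4.3 Proof of the Lower Bounds in Theorem 1

By (4), it suffices to bound the slope $\sigma$ of an arbitrary $k$-formulation.

A fine grid contains two points at distance at least $\operatorname{diam}(\mathcal M)/2$. For them, (6) gives $\sigma\gtrsim1$. This settles $k\ge2d+2$.

Let $k\le2d+1$. The claimed bounds are at most $1/\delta$ and tend to infinity as $\delta\to0$. We may therefore replace $\sigma$ by $\max\{\sigma,1\}$ and assume that $1\le\sigma\le1/\delta$.

*Step 1: Rounding the norms.* Suppose that $k\ge1$. If $\|b_v\|<\delta/8$, replace $b_v$ by any vector of norm $\delta/8$. For $v'\ne v$, this changes the right-hand side of (6) by at most $\delta/2\le\|v-v'\|/2$. Otherwise, multiply $(p_v,b_v)$ by a factor in $[1,2)$ so that $8\|b_v\|/\delta$ is a power of two. This preserves (6).

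Now (6) holds with its left-hand side halved, and $\|p_v\|\le2\sigma$. Every $\|b_v\|$ lies in
$$\mathcal L=\{2^j\delta/8: j=0,1,\dots\}\cap(0,2\sigma],\qquad|\mathcal L|\lesssim\log(1/\delta).$$
Adding the inequalities for $(v,v')$ and $(v',v)$ gives
$$\|v-v'\|\le(p_v-p_{v'})^\top(v'-v)+(y_v-y_{v'})^\top(b_{v'}-b_v).\tag{9}$$
For $k=0$, inequality (9) holds without its last term.

*Step 2: Absorbing the first term.* By (M2), partition $\mathcal M$ into $\lesssim\sigma^d$ cells of diameter at most $1/(8\Lambda\sigma)$. Classify each $v$ by the value $B=\|b_v\|$ and by the cell containing $T(v,p_v/(2\sigma))$. The classes need not be small neighborhoods in $\mathcal V$.

Within a class, the first bound in (7) gives
$$(p_v-p_{v'})^\top(v'-v)\le\tfrac12\|v-v'\|.$$
If $k=0$, then (9) shows that each class has at most one point. Hence $\delta^{-d}\lesssim\sigma^d$, as required.

*Step 3: Removing one auxiliary dimension.* For $k\ge1$, put $\zeta_v=T'(b_v/B,y_v)\in\mathcal S^k$. Apply the second bound in (7) to the last term of (9). Within a class, this yields
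$$\|v-v'\|\le2\Lambda'B\,\|\zeta_v-\zeta_{v'}\|^2.\tag{10}$$
If $k=1$, then $\mathcal S^k$ has two points, so each class has at most two points. Hence $\delta^{-d}\lesssim\sigma^d\log(1/\delta)$, which proves part (b).

*Step 4: Comparing volumes.* Let $k\ge2$, $q=k-1$ and $R=R_k(\delta)$. Apply (M1) to $\mathcal S^k$, and split each class according to the piece containing $\zeta_v$. Apply the chart of that piece, followed by a dilation by a sufficiently large constant times $\sqrt B$. By (10), the resulting points $z_v\in\mathbb R^q$ satisfy (8) within each class. Each class occupies a cube of side $\lesssim\sqrt B$.

Translate these cubes so that they are at least $2$ apart. Since $\|v-v'\|\le2$, inequality (8) then holds for all pairs. Lemma 5 gives
$$R^{d+q/2}\lesssim\operatorname{vol}(\Omega)\lesssim\sigma^d\sum_{B\in\mathcal L}(1+\sqrt B)^q\lesssim\sigma^{d+q/2}+\sigma^d\log(1/\delta).$$
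For $1\le q\le2d$ we have $\log(1/\delta)\lesssim R^{q/2}$. Therefore
$$1\lesssim(\sigma/R)^{d+q/2}+(\sigma/R)^d,$$
and so $\sigma\gtrsim R$. This completes the proof of Theorem 1. ∎

## 5 Non-Negative Semi-Orthogonal Matrices

We turn to $\mathcal S_+^{n,r}=\{X\in\mathbb R_+^{n\times r}:X^\top X=I\}$. Each row of such a matrix has at most one nonzero entry. For this set, [1] gives an inexact EXPP formulation, and [2] gives an exact formulation with a non-smooth concave penalty. The next theorem measures the cost of requiring smoothness as well.

**Theorem 2.** *Let $2\le r<n$ and $\mathcal V=\mathcal S_+^{n,r}$.*

*(a) If $(\mathcal X,h)$ is a $k$-formulation and $h$ has $L$-Lipschitz gradient on $\mathcal X$, then $k\ge1$ and*
$$L\ge\tfrac1{12}\,r^{(n-r)/(6k)}.$$

*(b) For every $k\ge2$, there is a $k$-lift with constant $5r^{n/(k-1)}$.*

In particular, $k=1+\lceil n\log_2r\rceil$ gives $L\le20$. If $n\ge2r$, any fixed bound on $L$ forces $k=\Omega(n\log r)$.

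*Proof of Theorem 2(a):* Let $N=n-r$. The number of words in $\{1,\dots,r\}^N$ within Hamming distance $N/4$ of a given word is at most
$$\big(4\cdot3^{-3/4}(r-1)^{1/4}\big)^N\le r^{5N/6}.$$
Here we use the entropy bound for binomial sums and $4\cdot3^{-3/4}<\min\{2^{5/6},3^{7/12}\}$. Greedy selection therefore gives at least $r^{N/6}>1$ words at pairwise distance at least $N/4$.

For a selected word $\pi$ and $s\in(0,1]$, define $X_\pi\in\mathcal V$ as follows. Row $r+i$ has the single entry $s/\sqrt N$, in column $\pi(i)$. The top $r\times r$ block is the non-negative diagonal matrix that gives every column unit norm. The squared distance from $X_\pi$ to $[I;0]$ is at most $2s^2$, so $\|X_\pi-X_{\pi'}\|^2\le8s^2$.

For $\pi\ne\pi'$, the midpoint of $X_\pi$ and $X_{\pi'}$ has at least $N/4$ rows with two entries equal to $s/(2\sqrt N)$. Its distance to $\mathcal V$ is thus at least $s/4$. Let $(X_\pi,y_\pi)$ be the zeros of $h$ given by Definition 1(b). Convexity of $h+\frac L2\|\cdot\|^2$ yields
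$$\frac s4\le\frac L8\big(8s^2+\|y_\pi-y_{\pi'}\|^2\big).$$

Taking $s=1$ shows that $L\ge1/6$. Taking $s=1/(8L)$ then shows that $\|y_\pi-y_{\pi'}\|\ge1/(\sqrt8L)$, which forces $k\ge1$. Comparing volumes in $\mathbb R^k$ gives
$$r^{N/6}\le(1+2\sqrt8L)^k\le(12L)^k.\qquad∎$$

*Proof of Theorem 2(b):* Let $\eta=r^{-n/(k-1)}$. A maximal $\eta$-separated subset of $\mathcal B^{k-1}$ has at least $r^n$ points. Raising them to a hemisphere gives $\eta$-separated labels $y_\pi\in\mathcal S^k$, one for each $\pi\in\{1,\dots,r\}^n$. Let $\mathcal V_\pi$ consist of the matrices in $\mathcal V$ supported on the positions $(i,\pi(i))$. Put $\mathcal W=\bigcup_\pi\mathcal V_\pi\times\{y_\pi\}$.

Write $(X,y)\in\operatorname{conv}(\mathcal W)$ as the mean of a finitely supported random point $(Z,y_\Pi)\in\mathcal W$. Then
$$e:=r+1-\|X\|^2-\|y\|^2=\mathbb E\|Z-X\|^2+\mathbb E\|y_\Pi-y\|^2.$$
If $e\ge\eta^2/4$, then $\operatorname{dist}(X,\mathcal V)\le\sqrt e\le2e/\eta$.

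Otherwise, let $\pi$ be a most likely label, with probability $P$. Two independent labels differ with probability at least $1-P$, so $1-P\le2e/\eta^2<1/2$. Put $\bar Z=\mathbb E[Z\mid\Pi=\pi]$. The Cauchy–Schwarz inequality gives
$$\|\bar Z-X\|=P^{-1}\big\|\mathbb E[(Z-X)1_{\Pi\ne\pi}]\big\|\le2\sqrt{e(1-P)}\le2\sqrt2\,e/\eta.$$
The columns $\bar z_j$ of $\bar Z$ are non-negative and nonzero, and their supports are disjoint. Normalizing them gives a point of $\mathcal V$ whose distance from $\bar Z$ is at most
$$\sum_j(1-\|\bar z_j\|)\le r-\|\bar Z\|^2=\mathbb E\big[\|Z-\bar Z\|^2\mid\Pi=\pi\big]\le e/P\le2e.$$
Hence $\operatorname{dist}(X,\mathcal V)\le5e/\eta$. ∎

We do not claim that this lifted hull is tractable. At the price of a larger constant, there is also an explicit formulation with linear and second-order cone constraints.

**Proposition 1.** *Let $\ell=\lceil\log_2r\rceil$, and choose distinct $c_1,\dots,c_r\in\{\pm1\}^\ell$. Consider the pairs $X\in\mathbb R_+^{n\times r}$, $Y\in[-1,1]^{n\times\ell}$ such that each column of $X$ has norm at most one and*
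$$\sum_{j:\,c_{jl}=\varepsilon}x_{ij}\le\frac{1+\varepsilon y_{il}}2,\qquad\forall i,\ l,\ \varepsilon\in\{\pm1\}.$$
*On this convex set,*
$$\operatorname{dist}(X,\mathcal S_+^{n,r})\le\sqrt{2r}\,\big(r+n\ell-\|X\|^2-\|Y\|^2\big).$$
*Every $X\in\mathcal S_+^{n,r}$ has a feasible $Y$ for which the right-hand side vanishes.*

*Proof of Proposition 1:* If $X\in\mathcal V_\pi$, take $c_{\pi(i)}$ as row $i$ of $Y$. This proves the last assertion.

For a general feasible pair, let $e_X=r-\|X\|^2$ and $e_Y=n\ell-\|Y\|^2$. By non-negativity, the distance is at most $\sqrt{2r}$, so we may assume that $e_X+e_Y<1$. Round $Y$ to a nearest sign matrix, and delete each $x_{ij}$ for which $c_j$ differs from the rounded row $i$. The deleted entries sum to at most $\sum_{i,l}(1-|y_{il}|)/2\le e_Y/2$.

The remaining matrix $X'$ has at most one nonzero entry per row, and $\sum_j(1-\|x'_j\|)\le e_X+e_Y/2<1$. Its columns are therefore nonzero. Normalizing them gives a point of $\mathcal S_+^{n,r}$ within $e_X+e_Y$ of $X$. ∎

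## 6 Conclusion

We examined how far the exact penalization results for EXPP can be improved by changing the convex set, the penalty and the number of variables.

1. For fine grids on a fixed CM manifold, lifting reduces the penalty parameter from order $1/\delta$ through smaller powers to $\log(1/\delta)$, and finally to a constant.
2. For each $k\ne1$, no convex set and no differentiable-plus-concave penalty improves on the slope of lifted EXPP by more than a constant factor. The exact order for $k=1$ is left open.
3. For non-negative semi-orthogonal matrices with $n\ge2r\ge4$, an exact penalty with a bounded gradient Lipschitz constant takes $\Theta(n\log r)$ auxiliary variables in the unit ball.

These results concern globally optimal solutions. Whether the smaller parameters also help homotopy methods find better solutions remains to be studied.

## Appendix

### A Proof of Lemma 3

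Interleave the binary digits of the $d$ coordinates of $u$ into one sequence. Cut this sequence into blocks $\omega_0,\omega_1,\ldots\in\{0,1\}^q$. Suppose that $u$ and $u'$ first differ in block $j$. Then each coordinate agrees in its first $\lfloor jq/d\rfloor$ digits, so
$$\|u-u'\|_\infty\le2\cdot2^{-jq/d}=2\epsilon_j^2.$$
Under the hypothesis of the lemma, this forces $j\le J$.

Let $S_j=\sum_{i=j}^J2^{i-j}\epsilon_i$, so that $S_0=S$ and $S_j=\epsilon_j+2S_{j+1}$. We have $S_{J+1}=0$ for finite $J$, and $S_j\to0$ for infinite $J$. Define
$$\Phi(u)=\frac1S\sum_{j=0}^J(S_j-S_{j+1})\,\omega_j\in[0,1]^q.$$
In a coordinate where $\omega_j$ and $\omega_j'$ differ, the later blocks contribute at most $S_{j+1}/S$ to the difference. Hence
$$\|\Phi(u)-\Phi(u')\|\ge(S_j-2S_{j+1})/S=\epsilon_j/S.$$
Combining the two estimates proves the lemma. ∎

### B Proof of Lemma 4

Take $\kappa$ from (M3), and put $\Lambda=4\kappa$. Split $p=p_{\rm t}+p_{\rm n}$ into its tangent and normal parts at $a$. Apply (M3) with $\tau=-p_{\rm t}/(2\Lambda)$, and define $T(a,p)=t:=a+\tau+\xi$. Then
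$$p=2\Lambda(a-t)+(p_{\rm n}+2\Lambda\xi).$$
The last vector is normal at $a$ and has norm at most $2$. By (M3),
$$p^\top(a'-a)\le2\Lambda(a-t)^\top(a'-a)+2\kappa\|a-a'\|^2.$$
Add the same inequality with $(a,p)$ and $(a',p')$ exchanged. With $t'=T(a',p')$, this gives
$$(p-p')^\top(a'-a)\le2\Lambda(t'-t)^\top(a'-a)-\Lambda\|a-a'\|^2\le\Lambda\big(2\Delta\|a-a'\|-\|a-a'\|^2\big).$$
Both bounds in (7) follow. Only (M3) was used, and it also holds for $\mathcal S^k$, including $\mathcal S^1=\{\pm1\}$. ∎

### C Proof of Lemma 5

Suppose first that $q<2d$. The open balls of radius $\sqrt\delta/2$ around the $z_v$ are disjoint. Hence $\operatorname{vol}(\Omega)\gtrsim\delta^{q/2-d}=R_k(\delta)^{d+q/2}$.

Now let $q=2d$. We must show that $\operatorname{vol}(\Omega)\gtrsim(\log(1/\delta))^q$. We use the Gagliardo–Nirenberg–Sobolev inequality [15]: for $q\ge2$, every compactly supported Lipschitz function $F$ on $\mathbb R^q$ satisfies
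$$\|F\|_{L^{q/(q-1)}}\le C_q\int\|\nabla F\|.$$

*Step 1: A family of functions.* For $t\in\mathcal M$ and $z\in\mathbb R^q$, define
$$D(z)=\min_{v\in\mathcal V}\|z-z_v\|,\qquad G_t(z)=\min_{v\in\mathcal V}\big(\|v-t\|+4\|z-z_v\|^2\big).$$
Let $u=u(z)$ attain the first minimum. Let $v$ attain the second, and put $\rho=\|z-z_v\|\ge D$. By (8),
$$\|u-v\|\le(\rho+D)^2\le4\rho^2.$$
It follows that
$$G_t(z)\ge\max\{4D(z)^2,\ \|u(z)-t\|\}.\tag{11}$$

Optimality of $v$ also gives $4(\rho^2-D^2)\le\|u-v\|\le(\rho+D)^2$, so $\rho\le5D/3$. The function $G_t$ is locally Lipschitz, and its gradient equals $8(z-z_v)$ wherever it exists. Thus
$$\|\nabla G_t(z)\|\le14D(z)\quad\text{for almost every }z.\tag{12}$$

*Step 2: An estimate at one scale.* For $s>0$, let
$$\mu(s)=\inf_{t\in\mathcal M}s^{-d}\operatorname{vol}\{G_t\le s\}.$$
Apply the Sobolev inequality to $F=\max\{2s-G_t,0\}$, which is at least $s$ on $\{G_t\le s\}$. By (12) and $d(1-1/q)=d-1/2$,
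$$\mu(s)^{1-1/q}\lesssim s^{-d-1/2}\int_{\{G_t<2s\}}D(z)\,dz,\qquad\forall t\in\mathcal M.\tag{13}$$

*Step 3: Summing over scales.* Put $s_i=2\beta\delta\cdot4^i$ and $\mu_i=\mu(s_i)$. Every $t$ is within $s_0/2$ of a grid point, so $\{G_t\le s_0\}$ contains a ball of radius $\sqrt{s_0/8}$. Hence $\mu_0\ge c_0$ for a constant $c_0>0$.

Fix $j\ge1$ with $s_j\le1$, and fix $t_0\in\mathcal M$. For $i<j$, average (13) with $s=s_i$ over the points $t\in\mathcal M$ with $\|t-t_0\|\le s_j/2$. By (M2), this set has measure $\gtrsim s_j^d$.

If $G_t(z)<2s_i$ for such a $t$, then the triangle inequality and (11) give
$$G_{t_0}(z)\le s_j,\qquad 2D(z)^2<s_i,\qquad\|t-u(z)\|<2s_i.$$
For fixed $z$, the last condition confines $t$ to a set of measure $\lesssim s_i^d$. Exchanging the integrals yields
$$\mu_i^{1-1/q}\lesssim s_j^{-d}\int_{\{G_{t_0}\le s_j\}}\frac{D(z)}{\sqrt{s_i}}\,1_{\{2D(z)^2<s_i\}}\,dz.$$
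For each $z$, the sum of the integrands over $i$ is a geometric series bounded by $\sqrt2$. Summing over $i<j$ and taking the infimum over $t_0$, we obtain a constant $C_1$ such that
$$\sum_{i<j}\mu_i^{1-1/q}\le C_1\mu_j.\tag{14}$$

*Step 4: Solving the recursion.* Let $\alpha=\min\{c_0,(C_1q2^q)^{-q}\}$. We claim that $\mu_j\ge\alpha(j+1)^q$ whenever $s_j\le1$. This holds for $j=0$. If it holds for all indices below $j$, then (14) gives
$$\mu_j\ge\frac{\alpha^{1-1/q}}{C_1}\sum_{i=1}^ji^{q-1}\ge\frac{\alpha^{1-1/q}}{C_1q2^q}(j+1)^q\ge\alpha(j+1)^q.$$

Finally, take the largest $j$ with $s_j\le1$. Then $s_j>1/4$ and $j+1\gtrsim\log(1/\delta)$. By (11), $\{G_t\le s_j\}\subseteq\Omega$. Therefore $\operatorname{vol}(\Omega)\ge4^{-d}\mu_j\gtrsim(\log(1/\delta))^q$. ∎
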